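# Minimax Error Bounds for Estimating Per-Class Statistics under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Generative classifiers for noisily labeled data need the clean mean and second moment of every class. Luo et al. proposed Per-Class Statistic Estimation (PCSE) for this task and stated spectral-norm error bounds that grow polynomially with the feature dimension. We show that PCSE is in general inconsistent, and we determine the best bound that can replace theirs. For every nonsingular transition matrix and every class prior, an explicit formula gives the minimax error up to universal constants, throughout the range where that error is below the scale of the features. The formula captures the confidence level, the effective rank of the features, and the error in the transition matrix. The upper bound needs only finite variance of the statistic being averaged, while the lower bound already holds for bounded features. For bounded features we also prove that the dimension never matters. At every sample size, and for any family of transition matrices, singular ones included, the problem is no harder than its one-bit version, up to constant factors in the error and the failure probability.

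**Index Terms**—Label noise, statistic estimation, minimax lower bound, Grothendieck's theorem.

## 1 Introduction

Labels collected at scale are often wrong, and Label Noise Learning (LNL) seeks classifiers that tolerate such errors. One approach recovers the clean mean and covariance of each class and builds a generative classifier from them [1], [2], [3]. Its reliability depends on how accurately these statistics can be recovered.

Luo et al. [1] studied this question for $C$ classes and $d$-dimensional bounded features. Their Theorem 1 bounds the spectral-norm error of PCSE for the matrix of per-class moments of order $s\in\{1,2\}$. For balanced classes and a fixed symmetric noise rate, the bound has order $(C\sqrt{d^s}+C^{5/2})/\sqrt n$, up to logarithms. Their Theorem 2 asserts that a biased transition matrix adds only a vanishing term.

Neither statement holds as written (Proposition 1). When the transition matrix is known, consistency can be restored by inverting it, which is a classical remedy [5], [6], [7]. This leaves the main question open: what is the smallest error that any estimator can guarantee?

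We answer it in terms of a $C\times C$ matrix $G$ and a number $\kappa$, both computed from the class prior and the transition matrix supplied to the learner. In units of the feature scale, the answer is

$$\Phi=\sqrt{\frac{\operatorname{tr}G+\|G\|_2\,\big(r+\log(1/\delta)\big)}{n}}+\eta\kappa. \tag{1}$$

Here $1-\delta$ is the confidence, $r$ is an effective rank, and $\eta$ is the error of the supplied matrix. Under the assumptions of [1] one may take $r=1$. In the example above, the rate then becomes $C/\sqrt n$.

The contributions are the following.

- **Upper bounds.** A closed-form estimator removes the dimension and the sample-size condition of [1]. A second estimator attains (1) without boundedness (Theorems 1 and 2).
- **Lower bounds.** Every term of (1) is necessary, for each individual prior and transition matrix (Theorem 3).
- **Dimension reduction.** For bounded features, any estimator for a single binary feature can be converted into an estimator in any dimension at constant cost (Theorem 4).

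Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 defines the estimators, Section 5 states the theorems, and Section 6 evaluates them on standard noise models. Section 7 concludes.

## 2 Related Work

We review three lines of research on which this paper builds.

### 2.1 Estimators of Clean Statistics

RoG [2] estimates class statistics by discarding outliers, and NESC [3] corrects the noisy moments in binary problems. PCSE [1] treats several classes through a centroid identity from [4].

Recovering component means by inverting a known mixing matrix is older. Quadrianto et al. [5] used it for label proportions and proved dimension-free upper bounds. It also underlies the minimax weights for mixtures with varying concentrations [6] and backward loss correction [7]. Our closed-form estimator is this classical one, with clipping added.

### 2.2 Error Bounds under Corrupted Supervision

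Van Rooyen and Williamson [8] bound learning risks from above through a norm of the inverse noise channel, and from below through its ergodicity coefficient. They point out that the two bounds need not match. We know of no earlier matching bounds for the matrix of per-class statistics under a general transition matrix.

Estimation of the transition matrix itself is studied in [9] and, with finite-sample guarantees, in [10]. An estimate computed on separate data can serve as the input to our Theorem 2.

### 2.3 Dimension-Free Estimation

Our upper bounds use Bousquet's inequality [11] and the PAC-Bayesian matrix estimator of Catoni and Giulini [12]. Our lower bounds concern minimax quantiles [13] and use the methods of Assouad and Le Cam [14].

Lemma 3 below is a small-ball form of Grothendieck's theorem [15], in the spirit of Maurey's extension to exponents below one [16]. Its kernel construction adapts an idea of Krivine [17]. Chen et al. [18] earlier connected Grothendieck's inequality to worst-case estimation by semilinear rules. Theorem 4 applies to arbitrary estimators and preserves high confidence.

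## 3 Preliminaries

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the largest absolute column sum. The symbols $\lesssim$ and $\asymp$ hide universal constants only. Throughout, $L=\log(1/\delta)$.

The clean label $Y\in\{1,\dots,C\}$, with $C\ge2$, has a positive prior $\pi$. Put $\Lambda=\operatorname{diag}(\pi)$. The noisy label satisfies $P(\widetilde Y=j\mid Y=i,X)=T_{ij}$. We observe $n$ independent copies $(x_l,\widetilde y_l)$ of $(X,\widetilde Y)$.

As in [1], let $\psi(x)=x$ for $s=1$ and $\psi(x)=\operatorname{vec}(xx^\top)$ for $s=2$. The target is

$$U=[u_1,\dots,u_C],\qquad u_i=\mathbb E[\psi(X)\mid Y=i].$$

The learner does not know $\pi$. It is given a fixed row-stochastic matrix $\widehat T$, which may differ from $T$.

### 3.1 PCSE and Its Stated Bound

Let $\widetilde U$ and $\widetilde\Lambda$ be the analogues of $U$ and $\Lambda$ for noisy labels. PCSE is the empirical version of $\widetilde U\widetilde\Lambda M^{-1}\Lambda^{-1}$. Here $M=\sum_{i,j}\pi_iT_{ij}K_{i\to j}$, and $K_{i\to j}$ swaps coordinates $i$ and $j$.

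Put $\ell=\log(8C/\delta)$. If $\|\psi(X)\|_2\le B$ and $n>2C^2\|T^{-1}\|_1^2\ell$, Theorem 1 of [1] states the error bound

$$\gamma\sqrt{\frac{2d^sC}{\min_k\widetilde n_k}\log\frac{8d^sC}{\delta}}+\big(\zeta\|T^{-1}\|_1+\beta\big)\sqrt{\frac{\ell}{2n}}. \tag{2}$$

The $\widetilde n_k$ are the noisy class sizes. The coefficients defined there are positive and satisfy $\zeta\ge BC^{3/2}/\min_i\pi_i$.

However, the noise model gives $\widetilde U\widetilde\Lambda=U\Lambda T$, with $T$ in place of $M$. The discrepancy enters in Eq. (4) of [1], which averages over $Y$ after conditioning on it.

**Proposition 1 (Inconsistency of PCSE).** *Let $s=1$ and $X=e_Y$, let $\pi$ be uniform, and let $T=(1-\tau)I+\tau\mathbf 1\mathbf 1^\top/C$ with $0<\tau<1$. The spectral error of PCSE converges almost surely to $\tau(C-2)/(C-2\tau)$ if $\widehat T=T$, and to $\tau$ if $\widehat T=I$.*

The bounds of [1] tend to zero in both cases. An improvement must therefore change the estimator.

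### 3.2 The Quantities That Govern the Error

For nonsingular $\widehat T$, Table 1 defines the quantities used below. Every $p_j$ is positive, because $\widehat T$ has no zero column.

**TABLE 1.** Main notation.

| Notation | Definition |
|---|---|
| $p$ | $\widehat T^\top\pi$, the noisy prior predicted by $\widehat T$ |
| $W$, $w_j$ | $W=\widehat T^{-1}\Lambda^{-1}$, with $j$-th row $w_j^\top$ |
| $G$ | $\sum_jp_jw_jw_j^\top$ |
| $\Gamma$, $b$ | $\max_iG_{ii}$ and $\max_j\lVert w_j\rVert_2$ |
| $\mathcal V$ | the set of $v$ with $\sum_jv_j=0$ and $\lvert v_j\rvert\le p_j$ for all $j$ |
| $\kappa$, $\kappa_\infty$ | the maxima over $\mathcal V$ of $\lVert W^\top v\rVert_2$ and $\lVert W^\top v\rVert_\infty$ |

## 4 The Proposed Method

We use two assumptions.

**Assumption 1 (Supplied matrix).** *$\widehat T$ is nonsingular, and for some $\eta\in[0,1]$,*

$$\sum_i\pi_i|T_{ij}-\widehat T_{ij}|\le\eta p_j\quad\text{for all }j.$$

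For uniform $\pi$ and doubly stochastic $\widehat T$, the inequality reads $\|T-\widehat T\|_1\le\eta$, the measure used in [1].

**Assumption 2 (Second moments).** *For every $i$, we have $\mathbb E[\|\psi(X)\|_2^2\mid Y=i]\le B^2$ and $\mathbb E[\psi(X)\psi(X)^\top\mid Y=i]\preceq\sigma^2I$.*

Put $r=B^2/\sigma^2$. We assume $1\le r\le d$, which loses nothing. Indeed, the first condition implies the second with $\sigma=B$. The second implies the first with $B^2=d\sigma^2$, where for $s=2$ one tests it against $\operatorname{vec}(I)/\sqrt d$. The bounded features of [1] satisfy Assumption 2 with $r=1$.

The estimators rest on the identity

$$\mathbb E[\psi(X)w_{\widetilde Y}^\top]=U\Lambda TW=U+UR,\qquad R=\Lambda(T-\widehat T)W. \tag{3}$$

**Lemma 1 (Weights and bias).** *Under Assumption 1:*

1. *$|W_{ji}|\le\Gamma$ for all $i,j$, and $b^2\le\Gamma\|G\|_2$.*
2. *$\|R^\top\mathbf 1\|_\infty\le\eta\kappa_\infty$. Also, $\|AR\|_F\le\sqrt2\,\eta\kappa$ whenever all columns of $A$ have norm at most one.*

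**Closed-form estimator.** Define

$$\widehat\pi_i=\frac1n\sum_l(\widehat T^{-1})_{\widetilde y_li},\qquad \widehat m_i=\frac1n\sum_l(\widehat T^{-1})_{\widetilde y_li}\,\psi(x_l),\qquad \widehat u_i=\frac{\widehat m_i}{\max\{\widehat\pi_i,\|\widehat m_i\|_2/B\}}, \tag{4}$$

with $\widehat u_i=0$ if $\widehat m_i=0$. Let $\widehat U=[\widehat u_1,\dots,\widehat u_C]$.

**Robust estimator.** Algorithm 1 replaces the average by a smoothed and truncated one, following [12]. It uses $\chi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$.

> **Algorithm 1.** Robust estimation of per-class statistics.
>
> **Input:** the sample, $\widehat T$, $B$, $\sigma$, $\delta$.
>
> 1. Compute $\widehat\pi$ by (4). Return $0$ if some $\widehat\pi_i\le0$.
> 2. Set $z_l=\big((\widehat T^{-1})_{\widetilde y_li}/\widehat\pi_i\big)_{i\le C}$ and $H=\frac1n\sum_lz_lz_l^\top$.
> 3. Set $r'=\operatorname{tr}H/\|H\|_2$, $k=r+r'+2\log(3/\delta)$, and $\lambda=\sqrt{k/(4\sigma^2\|H\|_2n)}$.
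> 4. For unit vectors $u,v$, let $\rho_{u,v}=\mathcal N(u,I/r)\otimes\mathcal N(v,I/r')$ and
> $$F(u,v)=\frac1{n\lambda}\sum_l\int\chi\big(\lambda\langle u',\psi(x_l)\rangle\langle v',z_l\rangle\big)\,d\rho_{u,v}(u',v').$$
>
> **Output:** a minimizer $\check U$ of $U'\mapsto\sup_{u,v}|F(u,v)-u^\top U'v|$.

**Remark 1.** Neither estimator uses $\pi$ or $\eta$. Estimator (4) needs only the noisy class averages and one matrix inversion. We make no claim about the running time of Algorithm 1.

## 5 Theoretical Analyses

Section 5.1 gives the upper and lower bounds, and Section 5.2 gives the reduction to one bit. All proofs are in the supplementary material.

### 5.1 Optimal Estimation Error Bounds

Write

$$\Delta(\delta)=2\sqrt{\frac{\operatorname{tr}G}{n}}+\sqrt{\frac{2\|G\|_2L}{n}}+\frac{3bL}{n}.$$

**Theorem 1 (Error bound with the true matrix).** *Let $\widehat T=T$ be nonsingular, and let $\|\psi(X)\|_2\le B$. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

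$$\|\widehat U-U\|_2\le\|\widehat U-U\|_F\le2B\Delta(\delta).$$

**Theorem 2 (Error bounds with a biased matrix).** *Let Assumption 1 hold.*

*(a) If $\|\psi(X)\|_2\le B$, then for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\widehat U-U\|_F\le3B\big(\Delta(\delta)+\eta\kappa\big).$$

*(b) There is a universal constant $c_1\ge1$ with the following property. Let Assumption 2 hold, let $\delta\le1/10$, and suppose that*

$$n\ge c_1\min\{\Gamma\log(C/\delta),\ \operatorname{tr}G+\|G\|_2L\},\qquad \eta\kappa_\infty\le1/4. \tag{5}$$

*Then $\|\check U-U\|_2\lesssim\sigma\Phi$ with probability at least $1-\delta$.*

To state optimality, fix $\pi,\widehat T,\eta,B,\sigma$. Consider all models whose prior $\pi'$ satisfies $\pi/2\le\pi'\le2\pi$, and which satisfy Assumption 1 (with prior $\pi'$) and Assumption 2. The *minimax error* $\mathcal E$ is the infimum of the $\varepsilon$ for which some estimator has spectral error at most $\varepsilon$, with probability at least $1-\delta$, in every such model. Randomized estimators are allowed.

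**Theorem 3 (Minimax error).** *Let $\pi$ be positive and $\widehat T$ nonsingular. For all $s\in\{1,2\}$, $n\ge1$, $1\le r\le d$, $\eta\in[0,1]$ and $\delta\le1/10$,*

$$\min\{\mathcal E/\sigma,\,1\}\asymp\min\{\Phi,\,1\}. \tag{6}$$

*Moreover, $\mathcal E\asymp\sigma\Phi$ whenever*

$$n\ge8c_1\Gamma\big(r+\log(C/\delta)\big),\qquad\eta\kappa_\infty\le1/16. \tag{7}$$

*Both statements remain true if the models are also required to satisfy $\|\psi(X)\|_2\le B$.*

**Remark 2.** Theorem 1 is never worse than $11/C$ times (2). To see this, note that $\|G\|_2\le\operatorname{tr}G\le b^2$ and $b\le\sqrt C\|T^{-1}\|_1/\min_i\pi_i$. The sample-size condition of [1] gives $n\ge8\ell$, so $2B\Delta(\delta)\le7.4Bb\sqrt{\ell/n}$. Now compare with the term of (2) that contains $\zeta$.

**Remark 3.** Let $\varepsilon/\sigma$ be below a small universal constant. By (6), error $\varepsilon$ is attainable if and only if, up to constants,

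$$n\gtrsim\frac{\sigma^2\operatorname{tr}G+(B^2+\sigma^2L)\|G\|_2}{\varepsilon^2}\qquad\text{and}\qquad\eta\lesssim\frac{\varepsilon}{\sigma\kappa}.$$

When $n\ge\Gamma L$, Lemma 1 gives $bL/n\le\sqrt{\|G\|_2L/n}$. Hence the closed-form estimator already attains this optimum in the setting of [1].

**Remark 4.** The lower bounds survive the sufficiently scattered assumption of [1]. They use finitely many models, to each of which one can add anchor points of arbitrarily small mass. This enforces the assumption [9], while changing $U$ and the law of the sample arbitrarily little.

Theorem 3 identifies what determines the error.

- **Classes, imbalance, and noise** affect the sampling error only through $\operatorname{tr}G$ and $\|G\|_2$.
- **The dimension** does not appear. For fixed $B$, features spread over more directions have smaller $\sigma$ and are easier.
- **Bias in the transition matrix** creates a worst-case floor of order $\sigma\eta\kappa$, which more data cannot remove.

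### 5.2 Relationship between Bounded Features and One Bit

Theorem 3 needs a nonsingular matrix and a particular description of its uncertainty. Independence of the dimension needs neither.

Let $\mathcal A$ be any nonempty set of pairs $(\pi,T)$. Let $\mathcal E_2(\delta)$ and $\mathcal E_F(\delta)$ be the minimax errors in spectral and Frobenius norm over all models with $(\pi,T)\in\mathcal A$ and $\|\psi(X)\|_2\le B$. Let $\mathcal E_{\rm bit}(\delta)$ be the corresponding Euclidean error when the feature is a single bit $Z\in\{\pm1\}$ and the target is $(\mathbb E[Z\mid Y=i])_{i\le C}$.

**Theorem 4 (Reduction to one bit).** *For every $\mathcal A$, $n$, $d$, $s\in\{1,2\}$ and $\delta\in(0,1)$,*

$$\tfrac12B\,\mathcal E_{\rm bit}(\delta)\le\mathcal E_2(\delta)\le\mathcal E_F(\delta)\le54B\,\mathcal E_{\rm bit}(\delta/5).$$

All four quantities refer to the same sample size. In particular, the factor $d^s$ in (2) is unnecessary whatever is known about the noise.

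## 6 Worked Examples

We evaluate (1) for the two synthetic noise models of [1], with uniform $\pi$. In both cases $G=C\,\widehat T^{-\top}\widehat T^{-1}$.

### 6.1 Symmetric Noise

For $\widehat T=(1-\tau)I+\tau\mathbf 1\mathbf 1^\top/C$, the matrix $G$ has one eigenvalue $C$ and $C-1$ eigenvalues $C/(1-\tau)^2$. Also $\kappa\asymp\sqrt C/(1-\tau)$. Therefore

$$\Phi\asymp\frac1{1-\tau}\left(\sqrt{\frac{C(C+r+L)}{n}}+\eta\sqrt C\right).$$

For $\eta=0$ and fixed $\tau,\delta$, the error has order $BC/\sqrt n$ when $r=1$, and $B\sqrt{C/n}$ when $r\ge C$. Bound (2) is at least of order $BC^{5/2}/\sqrt n$.

### 6.2 Pairflip Noise

Let $C$ be even, let $\eta=0$, and let each label move to the next one cyclically with probability $\epsilon<1/2$. Put $a=\epsilon/(1-\epsilon)$. Expanding $T^{-1}$ in powers of the cyclic shift gives

$$\operatorname{tr}G=\frac{C^2}{1-2\epsilon}\cdot\frac{1+a^C}{1-a^C},\qquad\|G\|_2=\frac{C}{(1-2\epsilon)^2},\qquad\|T^{-1}\|_1=\frac1{1-2\epsilon}.$$

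Since $1\le\frac{1+a^C}{1-a^C}\le1+\frac1{C(1-2\epsilon)}$, we obtain

$$\Phi\asymp\sqrt{\frac{C^2}{n(1-2\epsilon)}+\frac{C(r+L)}{n(1-2\epsilon)^2}}.$$

With many classes, the error thus scales as $\|T^{-1}\|_1^{1/2}$ for pairflip noise and as $\|T^{-1}\|_1$ for symmetric noise. No bound that sees $T$ only through $\|T^{-1}\|_1$ can be sharp for both.

## 7 Conclusion and Future Work

We replaced the error bounds of PCSE by bounds that are optimal up to universal constants for each prior and each nonsingular transition matrix. They allow unbounded features and give the exact order of the cost of a biased matrix.

Two questions remain. When $\Phi>1$ and (7) fails, we know that $\sigma\lesssim\mathcal E\le\sigma\sqrt C$, and Theorem 4 removes the dimension for bounded features, but we have no explicit formula. We also do not know whether Theorem 2(b) can be attained in polynomial time for every $r$.

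---

# Supplementary Material

## 1 Proof of Proposition 1

Here $U=I$, both priors are uniform, and $\widetilde U=T$. The matrix $M$ is doubly stochastic, with off-diagonal entries $\pi_iT_{ij}+\pi_jT_{ji}=2\tau/C^2$. Both $T$ and $M$ fix $\mathbf 1$. On $\mathbf 1^\perp$ they act as the scalars $1-\tau$ and $1-2\tau/C$.

If $\widehat T=T$, the law of large numbers shows that PCSE converges to $TM^{-1}$, and

$$\|TM^{-1}-I\|_2=1-\frac{1-\tau}{1-2\tau/C}=\frac{\tau(C-2)}{C-2\tau}.$$

If $\widehat T=I$, the empirical version of $M$ is $I$. The limit is then $T$, and $\|T-I\|_2=\tau$. ∎

## 2 Proof of Lemma 1

**Part 1.** The vector $a=\Lambda\widehat Te_j/p_j$ is a probability vector with $Wa=e_j/p_j$. Every entry of $G$ is at most $\Gamma$, so $1/p_j=a^\top Ga\le\Gamma$. From $p_jw_jw_j^\top\preceq G$ we get $p_jW_{ji}^2\le\Gamma$ and $p_j\|w_j\|_2^2\le\|G\|_2$. Both claims follow.

**Part 2.** Let $\theta\in[-1,1]^C$. The vector $(T-\widehat T)^\top\Lambda\theta$ has zero sum, so it lies in $\eta\mathcal V$ by Assumption 1. Hence $\|R^\top\theta\|_2\le\eta\kappa$ and $\|R^\top\theta\|_\infty\le\eta\kappa_\infty$.

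The rest is the standard proof of the little Grothendieck inequality [15]. Let $a_i$ be the columns of $A$, let $g$ be standard Gaussian, and set $\theta_i=\|a_i\|_2\operatorname{sign}\langle g,a_i\rangle$. Then $\mathbb E[g\theta^\top]=(\mathbb E|g_1|)A$. The coordinates of $g$ are orthonormal in $L_2$, so Bessel's inequality gives

$$(\mathbb E|g_1|)^2\|AR\|_F^2\le\mathbb E\|R^\top\theta\|_2^2\le\eta^2\kappa^2.$$

Finally, $(\mathbb E|g_1|)^2>1/2$. ∎

## 3 Proof of Theorem 1

**Lemma 2.** *Let Assumption 1 hold, and let $(\xi_l,\widetilde y_l)$ be i.i.d. with $\|\xi_l\|_2\le1$. With probability at least $1-\delta$,*

$$D:=\Big\|\frac1n\sum_l\xi_lw_{\widetilde y_l}^\top-\mathbb E[\xi w_{\widetilde Y}^\top]\Big\|_F\le\sqrt{1+\eta}\,\Delta(\delta).$$

*Proof.* Assumption 1 gives $P(\widetilde Y=j)\le(1+\eta)p_j$. Therefore $\mathbb ED\le\sqrt{(1+\eta)\operatorname{tr}G/n}$. For $\|V\|_F\le1$, it also gives

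$$\mathbb E\langle V,\xi w_{\widetilde Y}^\top\rangle^2\le\mathbb E\|Vw_{\widetilde Y}\|_2^2\le(1+\eta)\|G\|_2=:v.$$

So $D$ is the supremum of a centered empirical process whose functions have variance at most $v$ and absolute value at most $2b$. For such a process, Bousquet's inequality [11] states that, with probability at least $1-\delta$,

$$D\le\mathbb ED+\sqrt{\frac{2(v+4b\,\mathbb ED)L}{n}}+\frac{2bL}{3n}.$$

The lemma follows from $\sqrt{8b\,\mathbb ED\,L/n}\le\mathbb ED+2bL/n$. ∎

Rescale $\psi$ so that $B=1$. Put $a_i=\widehat m_i/\pi_i$ and $t_i=\widehat\pi_i/\pi_i$, so that $\widehat u_i=a_i/\max\{t_i,\|a_i\|_2\}$.

Let $a_i^\circ=a_i/\max\{1,\|a_i\|_2\}$ be the projection of $a_i$ onto the unit ball. Then $\|a_i^\circ-u_i\|_2\le\|a_i-u_i\|_2$, and

$$\|\widehat u_i-a_i^\circ\|_2=\|\widehat u_i\|_2\,\frac{\big|\max\{1,\|a_i\|_2\}-\max\{t_i,\|a_i\|_2\}\big|}{\max\{1,\|a_i\|_2\}}\le|t_i-1|.$$

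Thus $\|\widehat u_i-u_i\|_2\le\|a_i-u_i\|_2+|t_i-1|$, whatever the sign of $t_i$.

Take $\xi_l=(\psi(x_l),1)/\sqrt2$, and let $A$ have columns $(u_i,1)/\sqrt2$. Squaring and summing over $i$ gives

$$\|\widehat U-U\|_F\le2\Big\|\frac1n\sum_l\xi_lw_{\widetilde y_l}^\top-A\Big\|_F\le2\big(D+\|AR\|_F\big). \tag{8}$$

The last step is (3) applied to $\xi$. When $\widehat T=T$, we have $R=0$ and $\eta=0$, so Lemma 2 finishes the proof. ∎

## 4 Proof of Theorem 2

Part (a) follows from (8), Lemmas 1 and 2, and $2\sqrt2\le3$.

For part (b), condition (5) implies $n\ge\Gamma L$. Lemma 1 and $\log(3/\delta)\le2L$ then give

$$\Delta(\delta/3)\lesssim\sqrt{(\operatorname{tr}G+\|G\|_2L)/n}. \tag{9}$$

Each of the next three steps excludes an event of probability at most $\delta/3$.

**Step 1: the prior.** Let $t=\Lambda^{-1}\widehat\pi=\frac1n\sum_lw_{\widetilde y_l}$. By Lemma 1, $\|\mathbb Et-\mathbf 1\|_\infty=\|R^\top\mathbf 1\|_\infty\le1/4$. For large enough $c_1$, we also have $\|t-\mathbb Et\|_\infty\le1/4$ with probability at least $1-\delta/3$:

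- If $n\ge c_1(\operatorname{tr}G+\|G\|_2L)$, use Lemma 2 with $\xi=1$, together with (9).
- If $n\ge c_1\Gamma\log(C/\delta)$, use Bernstein's inequality and a union bound. Each $W_{\widetilde Yi}$ is bounded by $\Gamma$ and has variance at most $2\Gamma$.

On this event $1/2\le t_i\le3/2$. The vector of empirical noisy-label frequencies equals $\widehat T^\top\Lambda t$, so it is at most $\frac32p$ entrywise. Since $z_l=\operatorname{diag}(t)^{-1}w_{\widetilde y_l}$, we obtain

$$\operatorname{tr}H\le6\operatorname{tr}G,\qquad\|H\|_2\le6\|G\|_2. \tag{10}$$

**Step 2: the labels.** The law of $X$ given $\widetilde Y=j$ is a mixture of the clean class-conditional laws. It therefore satisfies the moment bounds of Assumption 2. In particular, $u_i$ and $\widetilde u_j=\mathbb E[\psi(X)\mid\widetilde Y=j]$ have norm at most $\sigma$.

Put $S=\frac1n\sum_l\widetilde u_{\widetilde y_l}w_{\widetilde y_l}^\top$ and $\bar U=S\operatorname{diag}(t)^{-1}$. Then $\mathbb ES=U+UR$, and

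$$\bar U-U=\big(S-U-U\operatorname{diag}(t-\mathbf 1)\big)\operatorname{diag}(t)^{-1}.$$

Apply Lemma 2 with $\xi_l=(\widetilde u_{\widetilde y_l}/\sigma,1)/\sqrt2$, and Lemma 1 to the matrix with columns $(u_i/\sigma,1)/\sqrt2$. This yields

$$\|\bar U-U\|_2\le2\big(\|S-U\|_F+\sigma\|t-\mathbf 1\|_2\big)\le6\sigma\big(\Delta(\delta/3)+\eta\kappa\big). \tag{11}$$

**Step 3: the features.** We run the argument of [12] conditionally on labels that satisfy Step 1. The $z_l$ are now fixed, the $x_l$ are independent, and $\frac1n\sum_l\mathbb E[\psi(x_l)]z_l^\top=\bar U$.

For any $(u',v')$, set $y_l=\lambda\langle u',\psi(x_l)\rangle\langle v',z_l\rangle$ and

$$\Psi(u',v')=\sum_l\big(\chi(y_l)-\mathbb Ey_l-\tfrac12\mathbb Ey_l^2\big).$$

Since $e^{\chi(y)}\le1+y+y^2/2$, we have $\mathbb Ee^\Psi\le1$. Markov's inequality gives $\int e^\Psi d\rho_{0,0}\le3/\delta$ with probability at least $1-\delta/3$. On that event, the variational formula for relative entropy gives, for all unit $u,v$,

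$$\int\Psi\,d\rho_{u,v}\le\mathrm{KL}(\rho_{u,v}\|\rho_{0,0})+\log(3/\delta)=k/2.$$

Moreover, $\frac1n\sum_l\int\mathbb Ey_l\,d\rho_{u,v}=\lambda u^\top\bar Uv$, and

$$\frac1n\sum_l\int\mathbb Ey_l^2\,d\rho_{u,v}\le\lambda^2\Big(\sigma^2+\frac{B^2}r\Big)\Big(v^\top Hv+\frac{\operatorname{tr}H}{r'}\Big)\le4\lambda^2\sigma^2\|H\|_2.$$

Consequently,

$$F(u,v)-u^\top\bar Uv\le2\lambda\sigma^2\|H\|_2+\frac{k}{2n\lambda}=2\sigma\sqrt{\|H\|_2k/n}.$$

The left side is odd in $u$, so the bound holds for its absolute value. The definition of $\check U$ then gives

$$\|\check U-\bar U\|_2\le4\sigma\sqrt{\frac{\operatorname{tr}H+\|H\|_2\big(r+2\log(3/\delta)\big)}{n}}.$$

Combining this with (9)–(11) proves part (b). ∎

## 5 Proof of Theorem 3

### Upper bounds

Replacing $\pi$ by $\pi'\in[\pi/2,2\pi]$ multiplies each $p_j$, and each column of $W$, by a factor of at most $2$. So $\operatorname{tr}G$, $\|G\|_2$ and $\Gamma$ grow by a factor of at most $8$, and $\kappa$ and $\kappa_\infty$ by a factor of at most $4$.

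Hence (5) holds in every model if (7) holds. Since $\kappa_\infty\le\kappa$, it also holds if $\Phi$ is below a small universal constant. In both cases Theorem 2(b) gives $\mathcal E\lesssim\sigma\Phi$. For larger $\Phi$, the upper bound in (6) is trivial.

### Setup for the lower bounds

We treat two cases together.

- For (6), set $N=\max\{n,\operatorname{tr}G+\|G\|_2(r+L)\}$ and $h=\frac13\min\{\eta,1/\kappa\}$.
- Under (7), set $N=n$ and $h=\eta/3$.

In both cases $N\ge n$, $N\ge\Gamma(r+L)$ and $h\kappa_\infty\le1/3$. It suffices to prove

$$\frac{\mathcal E}{\sigma}\ge\frac1{32}\max\left\{\sqrt{\frac{\operatorname{tr}G}N},\ \sqrt{\frac{\|G\|_2\lfloor r\rfloor}N},\ \sqrt{\frac{\|G\|_2L}N},\ h\kappa\right\}. \tag{12}$$

Fix an integer $1\le q\le r$ and a matrix $\Theta\in[-1,1]^{q\times C}$. Let $J$ be uniform on $\{1,\dots,q\}$ and independent of $Y$. Let $Z\in\{\pm1\}$ satisfy $\mathbb E[Z\mid J=k,Y=i]=\Theta_{ki}$, and put

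$$X=\tfrac{1+Z}2(\sigma\sqrt q)^{1/s}e_J.$$

The vectors $\psi(e_k)$ are orthonormal. Therefore $\|\psi(X)\|_2\le B$, Assumption 2 holds, and

$$u_i=\frac{\sigma}{2\sqrt q}\sum_k(1+\Theta_{ki})\psi(e_k).$$

An estimator of $U$ with error $\varepsilon$ thus gives an estimator $\widehat\Theta$ with spectral error at most $2\sqrt q\,\varepsilon/\sigma$. We reveal $(J,Z,\widetilde Y)$ to the estimator, which can only help it.

For the first three terms of (12), we use the prior $\pi$ and $T=\widehat T$. Call $\Theta$ *admissible* if its entries lie in $[-1/2,1/2]$. In that case so does

$$\mathbb E[Z\mid J=k,\widetilde Y=j]=(\Theta\Lambda\widehat T)_{kj}/p_j.$$

Bits with means $m,m'$ have relative entropy at most $(m-m')^2/(1-m'^2)$. Also $G^{-1}=\Lambda\widehat T\operatorname{diag}(p)^{-1}\widehat T^\top\Lambda$. So the $n$-sample laws of two admissible matrices satisfy

$$\mathrm{KL}\le\frac{4n}{3q}\operatorname{tr}\big((\Theta-\Theta')G^{-1}(\Theta-\Theta')^\top\big). \tag{13}$$

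We use the following form of Assouad's argument. Suppose that laws $P_\omega$ are defined for at least 99% of the sign vectors $\omega\in\{\pm1\}^m$, and that laws at neighboring vectors have $\mathrm{KL}\le1/12$. Let $a_k\ge0$ sum to one. Then for every estimator $\widehat\omega$, some $\omega$ satisfies

$$P_\omega\Big(\sum_ka_k\mathbf 1\{\widehat\omega_k\ne\omega_k\}>\tfrac14\Big)>\tfrac16. \tag{14}$$

Indeed, neighbors have total variation below $0.21$ by Pinsker's inequality. In each direction, at least 98% of the edges have laws at both ends. Averaging shows that, for some $\omega$, the sum in (14) has mean at least $0.98\cdot0.79/2>3/8$. The sum is at most one, so (14) follows.

Let $(\lambda_k,v_k)$ be orthonormal eigenpairs of $G$, with $\lambda_1=\|G\|_2$. Note that $\sum_k\lambda_k(v_k)_i^2=G_{ii}\le\Gamma$.

### The trace term

Take $q=1$ and $\Theta=\frac18\sum_k\omega_k\sqrt{\lambda_k/N}\,v_k^\top$. In the first case $\|\Theta\|_2\le1/8$, so every $\omega$ is admissible. Under (7), Hoeffding's inequality bounds the inadmissible fraction by $2Ce^{-8n/\Gamma}<0.01$.

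By (13), neighbors have $\mathrm{KL}\le1/12$. Apply (14) with $a_k=\lambda_k/\operatorname{tr}G$ and $\widehat\omega_k=\operatorname{sign}(\widehat\Theta v_k)$. In some model, $\|\widehat\Theta-\Theta\|_2>\frac1{16}\sqrt{\operatorname{tr}G/N}$ with probability above $1/6>\delta$. This gives the first term of (12).

### The effective-rank term

Take $q=\lfloor r\rfloor$ and $\Theta=\frac18\sqrt{\lambda_1q/N}\,\omega v_1^\top$, with $\omega\in\{\pm1\}^q$. The entries have absolute value at most $\frac18\sqrt{\Gamma q/N}\le1/8$. Neighbors again have $\mathrm{KL}\le1/12$.

Apply (14) with $a_k=1/q$ and $\widehat\omega=\operatorname{sign}(\widehat\Theta v_1)$. In some model, $\|(\widehat\Theta-\Theta)v_1\|_2>\frac q{16}\sqrt{\lambda_1/N}$ with probability above $\delta$. This gives the second term.

### The confidence term

Take $q=1$, and compare $\Theta=\frac12\sqrt{\lambda_1L/N}\,v_1^\top$ with $\Theta'=0$. Both are admissible, and $\mathrm{KL}\le L/3$.

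By the Bretagnolle–Huber inequality [14], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}\ge\frac12\delta^{1/3}>2\delta$. So no estimator has error below $\|\Theta\|_2/2$ with confidence $1-\delta$ in both models. This gives the third term.

### The bias term

Let $\eta>0$ and $q=1$. We construct two models with the same observed law.

Choose $v^*\in\mathcal V$ attaining $\kappa$, and put

$$x=hW^\top v^*,\qquad\alpha=\eta/3,\qquad v=\frac{(1-\alpha)h}{\alpha}v^*\in\mathcal V.$$

Then $\|x\|_2=h\kappa$, $\|x\|_\infty\le1/3$ and $(1-\alpha)\widehat T^\top\Lambda x=\alpha v$. Since $\widehat T^{-1}\mathbf 1=\mathbf 1$, we also have $\pi^\top x=0$.

Let $P_i$ be the law of a bit with mean $\theta_i\in\{\pm1/2\}$, and let $\bar P=\sum_i\pi_iP_i$. The two models are as follows.

| | Prior | Law of $Z$ in class $i$ | Transition matrix |
|---|---|---|---|
| Model 1 | $\pi_i$ | $P_i$ | $(1-\alpha)\widehat T+\alpha\mathbf 1(p+v)^\top$ |
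| Model 2 | $\pi_i'=\pi_i(1+x_i)$ | $(P_i+x_i\bar P)/(1+x_i)$ | $(1-\alpha)\widehat T+\alpha\mathbf 1p^\top$ |

The laws in Model 2 are nonnegative, because $P_i$ and $\bar P$ have point masses in $[1/4,3/4]$. Its prior lies between $2\pi/3$ and $4\pi/3$.

Both models satisfy Assumption 1. In Model 1, the left side of the assumption is at most $\alpha(2p_j+v_j)\le\eta p_j$. In Model 2, with $p'=\widehat T^\top\pi'\ge\frac23p$, it is at most $\alpha(p_j'+p_j)\le\eta p_j'$.

In both models, the measure $P(Z\in\cdot\,,\widetilde Y=j)$ equals

$$(1-\alpha)\sum_i\pi_i\widehat T_{ij}P_i+\alpha(p_j+v_j)\bar P.$$

The models are therefore indistinguishable at every sample size.

Their bit means in class $i$ differ by $x_i(\bar\theta-\theta_i)/(1+x_i)$, where $\bar\theta=\pi^\top\theta$. Choose the signs of the $\theta_i$ independently and uniformly. Whenever $\pi_i\le1/2$,

$$\mathbb E(\bar\theta-\theta_i)^2\ge(1-\pi_i)^2/4\ge1/16.$$

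At most one class has $\pi_i>1/2$. For that class, $\pi^\top x=0$ forces $|x_i|\le\max_{k\ne i}|x_k|$. Hence the classes with $\pi_i\le1/2$ carry at least half of $\|x\|_2^2$.

For some choice of signs, the two mean vectors are thus at distance at least $\frac34\|x\|_2/\sqrt{32}>h\kappa/8$. No estimator has error below half this distance with confidence $1-\delta$ in both models. This gives the last term of (12). ∎

## 6 Proof of Theorem 4

The first inequality follows by taking $X=\frac{1+Z}2B^{1/s}e_1$. The second follows from $\|\cdot\|_2\le\|\cdot\|_F$. For the third, rescale so that $B=1$, and regard $\psi(X)$ as the observed point in a Euclidean unit ball $\mathbb B$.

For a tuple $\nu=(\nu_1,\dots,\nu_C)$ of finite signed measures on $\mathbb B$, write $\nu(f)=(\int f\,d\nu_i)_{i\le C}$. Let $U(\nu)$ be the matrix with columns $\int x\,d\nu_i(x)$.

**Lemma 3.** *There is a jointly measurable random function $f:\mathbb B\to[-1,1]$ such that, for every $\nu$ and every $a\ge0$,*

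$$P\big(\|\nu(f)\|_2\le a\big)\ge\tfrac12\quad\Longrightarrow\quad\|U(\nu)\|_F\le27a.$$

*Proof.* We first construct a kernel satisfying

$$K(x,y)=\tfrac19\langle x,y\rangle+64\big(\sinh K(x,y)-K(x,y)\big). \tag{15}$$

We have $\frac19+64(\sinh\frac16-\frac16)<\frac16$ and $64(\cosh\frac16-1)<0.9$. So the right side of (15) is a contraction of $[-1/6,1/6]$, uniformly in $(x,y)$. Its iterates from $K=0$ converge uniformly.

The Taylor coefficients of $\sinh t-t$ are nonnegative, so each iterate is positive semidefinite by the Schur product theorem. The limit $K$ is therefore continuous, positive semidefinite, and bounded by $1/6$.

Let $g$ be a centered Gaussian process with covariance $K$. The Karhunen–Loève expansion provides a jointly measurable version built from countably many normal variables. Define

$$\varphi(x)=e^{K(x,x)/2}\sin g(x),\qquad f=e^{-1/12}\varphi.$$

Then $|f|\le1$. Gaussian integration by parts and the Gaussian characteristic function give

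$$\mathbb E[\varphi(x)g(y)]=K(x,y),\qquad\mathbb E[\varphi(x)\varphi(y)]=\sinh K(x,y).$$

Hence $\varphi-g$ has covariance $\sinh K-K$. Put $S^2=\mathbb E\|\nu(g)\|_2^2$. Integrating (15) against $\sum_i\nu_i\otimes\nu_i$ yields

$$S^2=\tfrac19\|U(\nu)\|_F^2+64\,\mathbb E\|\nu(\varphi-g)\|_2^2. \tag{16}$$

Let $E$ be the event $\|\nu(f)\|_2\le a$, and suppose that $P(E)\ge1/2$. Any standard normal $\xi$ satisfies $P(|\xi|\le t)\le0.8t$, so

$$\mathbb E[\xi^2\mathbf 1_E]\ge\int_0^{5/8}2t\big(\tfrac12-0.8t\big)\,dt>\tfrac1{16}.$$

Each coordinate of $\nu(g)$ is a centered Gaussian. Summing over coordinates, and then using the triangle inequality and (16), gives

$$\frac S4\le\big(\mathbb E[\|\nu(g)\|_2^2\mathbf 1_E]\big)^{1/2}\le e^{1/12}a+\frac S8.$$

Thus $S\le8e^{1/12}a$. By (16) again, $\|U(\nu)\|_F\le3S\le27a$. ∎

Now let $\widehat\theta$ be a one-bit estimator whose error exceeds $\varrho$ with probability at most $\delta/5$, uniformly over $\mathcal A$. Let $\mu=(\mu_1,\dots,\mu_C)$ be the true class-conditional laws on $\mathbb B$.

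Draw $f$ independently of the data. Replace each observed point $x_l$ by an independent bit with mean $f(x_l)$, and apply $\widehat\theta$ to these bits and the noisy labels. For fixed $f$, this is a one-bit sample with the same $(\pi,T)$ and with target $\mu(f)$.

For any tuple $\mu'$ of probability laws on $\mathbb B$, define the statistic

$$D_a(\mu')=P\big(\|\widehat\theta-\mu'(f)\|_2>a\ \big|\ \text{data}\big).$$

By Fubini's theorem, $\mathbb ED_\varrho(\mu)\le\delta/5$. Hence $D_\varrho(\mu)\le1/5$ with probability at least $1-\delta$. We work on this event.

The random vectors $\mu'(f)$ lie in a separable $L_2$ space. Fix in advance a sequence $\mu^{(1)},\mu^{(2)},\dots$ whose images are dense among them, and fix $\varepsilon>0$. The estimator outputs $U(\mu^{(k)})$ for the first $k$ with $D_{\varrho+\varepsilon}(\mu^{(k)})\le1/4$. It outputs $0$ if there is no such $k$.

Such a $k$ exists on our event. Indeed, by density, some $k$ satisfies $P(\|\mu^{(k)}(f)-\mu(f)\|_2>\varepsilon)\le1/20$.

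For the selected $k$, with the data held fixed, the triangle inequality gives

$$P\big(\|(\mu^{(k)}-\mu)(f)\|_2\le2\varrho+\varepsilon\big)\ge1-\tfrac14-\tfrac15>\tfrac12.$$

Lemma 3 yields $\|U(\mu^{(k)})-U\|_F\le27(2\varrho+\varepsilon)$. Letting $\varepsilon\downarrow0$ and $\varrho\downarrow\mathcal E_{\rm bit}(\delta/5)$ completes the proof. ∎
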